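\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[totalwidth=450pt,totalheight=630pt,centering]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\U}{\mathrm{U}}

\begin{document}

\title[Maximal probabilities and the number of bases]{Maximal probabilities of sums of independent\\ random vectors and the number of bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $a_1,\ldots,a_n$ span $\R^r$ and contain $B$ bases, and let $X_1,\ldots,X_n$ be independent real random variables with atoms at most $1/\ell$, for an integer $\ell\ge2$. We bound the point probabilities of $\sum X_ja_j$ by $\big(6/(\pi(\ell^2-1))\big)^{r/2}B^{-1/2}$ times an explicit factor. For fixed $\ell$, this factor is $\ee^{o(r)}$ if two random bases share $o(r)$ elements on average. Up to a similar factor, the bound is attained by every unimodular configuration with even multiplicities, in every dimension. A companion bound holds for arbitrary independent random vectors.
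\end{abstract}

\maketitle

Let $a=(a_1,\ldots,a_n)$ be a family of nonzero vectors spanning $\R^r$, where $r\ge1$. For real $\ell>1$, we consider the maximal probability
\[
 Q_\ell(a)\,:=\,\sup\,\PP(X_1a_1+\ldots+X_na_n=x),
\]
where the supremum is over all $x\in\R^r$ and all independent real random variables $X_j$ with $\PP(X_j=s)\le1/\ell$ for every $s\in\R$. For $r=1$ and integer $\ell$, the extremal laws are discrete uniform, and Mattner and Roos \cite{MR} showed that the value suggested by the local central limit theorem is an upper bound whenever $n\neq2$. This note identifies the corresponding value in higher dimensions. The role of $n$ is taken over by the number of bases.

Call $S\subset\{1,\ldots,n\}$ a \emph{basis} if $(a_j)_{j\in S}$ is a basis of $\R^r$. Let $B$ be the number of bases, let $w_j$ be the proportion of them containing $j$, and put
\[
 \Delta\,:=\,\sum_{j=1}^n w_j^2 .
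\]
Thus $\Delta$ is the mean size of the intersection of two independent uniformly chosen bases, and $0<\Delta\le\sum w_j=r$. We call $a$ \emph{unimodular} if all $a_j$ lie in $\Z^r$ and every basis has determinant $\pm1$. With $k:=\lceil\ell\rceil-1$, let $\sigma_\ell^2$ be the variance of
\[
 \U_\ell\,:=\,\frac1\ell(\delta_0+\ldots+\delta_{k-1})+\Big(1-\frac k\ell\Big)\delta_k .
\]
For integer $\ell$, this law is uniform and $\sigma_\ell^2=(\ell^2-1)/12$. Finally, let
\[
 G_\ell(a):=\frac1{\sqrt{(2\pi\sigma_\ell^2)^r\,B}},\qquad
 K_\ell:=\frac{b_\ell\,\Lambda(b_\ell)^2}{4\pi\sigma_\ell^2},
\]
where $b_\ell:=\pi k(3k-2)$ and $\Lambda(b):=(1+1/b)\log(1+b)$. We have $K_2<3.6$, and $K_\ell=O(\log^2\ell)$ for $\ell\to\infty$.

\begin{theorem}\label{T1}
For every family $a$ as above and every $\ell>1$,
\begin{equation}\label{upper}
 Q_\ell(a)\,\le\,G_\ell(a)\,\exp\Big(K_\ell\,\Delta\log\frac{\ee r}{\Delta}\Big).
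\end{equation}
If $\ell$ is an integer, $a$ is unimodular, and each vector occurs in $a$ an even number of times, then also
\begin{equation}\label{lower}
 Q_\ell(a)\,\ge\,G_\ell(a)\,\ee^{-\Delta},
\end{equation}
and a point probability of at least this size results when every $X_j$ has the law $\U_\ell$.
\end{theorem}

The summands need not be confined to lines. Let $\chi(y_1,\ldots,y_r)$ be $1$ if $y_1,\ldots,y_r\in\R^r$ are linearly independent, and $0$ otherwise. For a finite measure $\nu$ on $\R^r$, put
\[
 B(\nu):=\frac1{r!}\int\chi\,\dd\nu^{\otimes r},\qquad
 \Delta(\nu):=\int\bigg(\frac{\int\chi(y,\cdot)\,\dd\nu^{\otimes(r-1)}}{(r-1)!\,B(\nu)}\bigg)^2\dd\nu(y),
\]
the latter if $B(\nu)>0$. For $\nu=\sum\delta_{a_j}$, these are the numbers $B$ and $\Delta$. Let $\eta(0):=0$, $\eta(u):=u\log(\ee/u)$ for $0<u\le1$, and $\eta(u):=1$ for $u\ge1$. The function $\eta$ is continuous, nondecreasing and concave.

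\begin{theorem}\label{T2}
Let $\xi_1,\ldots,\xi_n$ be independent random vectors in $\R^r$, let $\xi_j'$ be an independent copy of $\xi_j$, and let $\nu$ be half the sum of the laws of the $\xi_j-\xi_j'$. If $B(\nu)>0$, then
\begin{equation}\label{general}
 \sup_{x\in\R^r}\PP(\xi_1+\ldots+\xi_n=x)\,\le\,
 \frac{\exp\big(r\,\eta(\Delta(\nu)/r)\big)}{\sqrt{(2\pi)^r\,B(\nu)}}.
\end{equation}
\end{theorem}

\medskip\noindent\textbf{Remarks.}
\begin{enumerate}[label=\textbf{(\alph*)},ref=(\alph*),wide]

\item Let $r=1$, so that $B=n$ and $\Delta=1/n$. For integer $\ell$, the number $Q_\ell(a)$ is the largest atom $c_{\ell,n}$ of $\U_\ell^{\ast n}$, by Erd\H os \cite{Er} for $\ell=2$, and by Rogozin \cite{Ro} and Leader and Radcliffe \cite{LR} in general. The inequality of \cite{MR} reads $c_{\ell,n}<\sqrt{6/(\pi(\ell^2-1)n)}=G_\ell(a)$ for $n\ne2$. In this case it is stronger than \eqref{upper}, having no extra factor. For noninteger or unequal bounds on the atoms, see Ju\v skevi\v cius and Kurauskas \cite{JK1} and Kurauskas \cite{Ku}. These papers and \cite{JK2} also treat random vectors. They allow all summands to lie on one line, and so their bounds have the one-dimensional order.

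\item Let $a^{(s)}$ arise from a fixed family $a$ by repeating every vector $s$ times. This multiplies $B$ by $s^r$ and divides $\Delta$ by $s$. Hence, for integer $\ell$,
\begin{equation}\label{limit}
 \limsup_{s\to\infty}\,s^{r/2}\,Q_\ell(a^{(s)})\,\le\,\Big(\frac6{\pi(\ell^2-1)}\Big)^{r/2}\frac1{\sqrt B}.
\end{equation}
If $a$ is unimodular, then the limit exists and equality holds, by \eqref{lower} and since $Q_\ell(a^{(s)})$ is nonincreasing in $s$. Now $B$ and $\Delta$ depend only on the matroid of $a$, that is, on which index sets are bases. So Theorem~\ref{T1} contains an asymptotic Rogozin theorem for $\R^r$: if a matroid has a unimodular representation, then this representation and the law $\U_\ell$ are asymptotically extremal among all real representations and all laws with atoms at most $1/\ell$. In the unimodular case, $\sigma_\ell^{2r}B$ is the determinant of the covariance matrix of the extremal sum. The upper bound \eqref{upper} assumes no lattice structure.

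\item Suppose that every hyperplane through the origin omits at least $m\ge r$ of the $a_j$. Then each linearly independent subfamily of size $r-1$ extends to at least $m$ bases, so that $rB\ge m\,w_jB$ and $\Delta\le r^2/m$. The exponential factor in \eqref{upper} is then at most
\[
 \exp\Big(K_\ell\,\frac{r^2}m\log\frac{\ee m}r\Big).
\]
For fixed $\ell$, this is $1+o(1)$ if $r^2\log(\ee m)=o(m)$, and it is $\ee^{o(r)}$ if $r=o(m)$. Also $B\ge m^r/r!$. For random signs, fixed $r$, and $m$ proportional to $n$, the resulting order $n^{-r/2}$ is due to Hal\'asz \cite{Ha}, with an unspecified constant. Under a metric hypothesis he also bounds probabilities of balls, which we do not consider.

\item The closest earlier result known to us is due to Ferber, Jain and Zhao \cite[Theorem~1.11]{FJZ}. If $a$ is split into an even number $s$ of parts with ranks $r_1,\ldots,r_s$, it gives $Q_2(a)\le c_{2,s}^{(r_1+\ldots+r_s)/s}$. For a splitting into bases, this is about $(2/(\pi s))^{r/2}$. It is exact for $s$ copies of one basis, and it is preferable to \eqref{upper} for small $s$. But $B$ can exceed $s^r$ by an exponential factor.

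For example, let $e_1,\ldots,e_r$ be the unit vectors, let $e_0:=0$, and take each $e_u-e_v$ with $0\le u<v\le r$ twice. This family is unimodular, with $B=2^r(r+1)^{r-1}$ by Cayley's formula, and with $\Delta=r/(r+1)$. Theorem~\ref{T1} gives
\[
 \ee^{-1}\,\le\,Q_2(a)/G_2(a)\,\le\,\big(\ee(r+1)\big)^{3.6}.
\]
For odd $r$, the splitting into $r+1$ bases gives only a bound of order $2^{r/2}/\sqrt r$ for this quotient.

\item For the incidence vectors of a connected multigraph with $r+1$ vertices, $B$ is the number of spanning trees. If all degrees are even, Isaev, McKay and Zhang \cite[Theorem~2.6]{IMZ} bound the probability that a random orientation is Eulerian by $2^r\,G_2(a)$. The factor in \eqref{upper} is smaller than $2^r$ once $\Delta/r$ is below an absolute constant, and the edges may carry arbitrary nonzero weights.

\item For $\ell=2$, the exponential factor in \eqref{upper} cannot be omitted, however small $\Delta/r$ is. Take $m\ge r$ vectors in $\R^r$ with algebraically independent coordinates, each repeated $s$ times. Then $Q_2(a)\ge c_{2,s}^m$, $B=s^r\binom mr$, and $\Delta=r^2/(ms)$. So the sum of $(Q_2(a)/G_2(a))^2$ over $r=1,\ldots,m$ is at least $c_{2,s}^{2m}\big((1+\pi s/2)^m-1\big)$. For large even $s$, Stirling's formula yields
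\[
 c_{2,s}^2\Big(1+\frac{\pi s}2\Big)\,=\,1+\Big(\frac2\pi-\frac12\Big)\frac1s+O(s^{-2})\,\ge\,\ee^{1/(8s)}.
\]
For such $s$ and all large $m$, there is hence an $r$ with $Q_2(a)/G_2(a)\ge\ee^{m/(20s)}\ge\ee^{\Delta/20}$, while $\Delta/r\le1/s$. We do not know whether the logarithm in \eqref{upper} can be dropped in general, or whether $K_\ell$ can be replaced by an absolute constant for $\ell\ge2$.

\item Let the $\xi_j$ in Theorem~\ref{T2} have a fixed common law, and suppose that $r$ independent copies of $\xi_1-\xi_1'$ are linearly independent with probability $\omega>0$. Then $B(\nu)=(n/2)^r\omega/r!$, and $\Delta(\nu)$ is proportional to $1/n$. So
\[
 \sup_x\PP(\xi_1+\ldots+\xi_n=x)\,\le\,\sqrt{\frac{r!}{\omega\,(\pi n)^r}}\,\Big(1+O\Big(\frac{\log n}n\Big)\Big).
\]
This is asymptotically an equality for multinomial laws. Indeed, if $\PP(\xi_1=e_u)=p_u>0$ with $p_0+\ldots+p_r=1$, then $B(\nu)=n^rp_0\cdots p_r$ by the weighted Cayley formula.

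\item The proof starts with the classical passage to a compound Poisson law, as in Esseen \cite{Es}. We then derive a differential inequality, in the spirit of Nash \cite{Na}, which compares the return probability of this law with those of its images modulo lines. It is solved by induction on the dimension. Two known facts make this possible without losing a constant factor in each dimension: a correlation inequality of Regev and Stephens-Davidowitz \cite{RS} and Price \cite{Pr}, and the log-concavity of basis generating polynomials \cite{AOV,BH}.
\end{enumerate}

\medskip
The proofs rest on six lemmas. For a finitely supported symmetric finite measure $\nu$ on a real vector space $V$ and $t>0$, let $p_t$ be the counting density of the compound Poisson law $\ee^{-t\nu(V)}\sum_{i\ge0}t^i\nu^{\ast i}/i!$. Clearly $p_t$ is even and $p_t(0)>0$. The first lemma is the inequality of \cite{RS} in the setting of \cite{Pr}. We include a proof by the duplication of variables of Ginibre \cite{Gi}.

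\begin{lemma}\label{L1}
For $x,y\in V$, we have $p_t(x)\le p_t(0)$ and
\[
 p_t(x)^2\,p_t(y)^2\,\le\,p_t(0)^2\,p_t(x+y)\,p_t(x-y).
\]
\end{lemma}

\begin{proof}
Identify the group generated by $x$, $y$ and the support of $\nu$ with some $\Z^d$. For $z$ in this group,
\begin{equation}\label{inversion}
 p_t(z)\,=\,\int\ee^{-\ii z\cdot\theta}\exp\Big(t\int(\cos(w\cdot\theta)-1)\,\dd\nu(w)\Big)\,\dd\theta,
\end{equation}
where $\dd\theta$ is the Haar probability on $(\R/2\pi\Z)^d$. This gives the first claim. The map $(u,v)\mapsto(u+v,u-v)$ is a continuous surjective endomorphism of the product of two such tori, so it preserves the Haar probability. The kernel
\[
 J(u,v)\,:=\,\exp\Big(2t\int\big(\cos(w\cdot u)\cos(w\cdot v)-1\big)\,\dd\nu(w)\Big)
\]
is even in each variable. Hence, with $[z,z']:=\iint\cos(z\cdot u)\cos(z'\cdot v)\,J(u,v)\,\dd u\,\dd v$, we get $p_t(x)p_t(y)=[x+y,x-y]$, and likewise $p_t(z)p_t(0)=[z,z]$. Expanding the exponential writes $J$ as a uniformly convergent sum of terms $f(u)f(v)$ with $f$ real. So $J$ is positive semidefinite, and the second claim is the Cauchy--Schwarz inequality $[x+y,x-y]^2\le[x+y,x+y]\,[x-y,x-y]$.
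\end{proof}

Call $q:\R\to[0,1]$ \emph{admissible} if $q$ is even, $q(0)=1$, $L(q):=\sum_{x\in\R}q(x)<\infty$, and
\begin{equation}\label{adm}
 q(x)^2q(y)^2\,\le\,q(x+y)\,q(x-y)\qquad(x,y\in\R).
\end{equation}

\begin{lemma}\label{L2}
Let $q$ be admissible, $\tau\ge0$, and $m\ge1$. If $q\ge\tau$ at $m$ distinct points of ${]0,\infty[}$, then
\[
 1-\tau\,\ge\,\frac{\pi m^2}{L(q)^2+\pi m(3m-2)}.
\]
\end{lemma}

\begin{proof}
The right-hand side is less than $1$, so assume $\tau>0$. Let the points be $y_1<\ldots<y_m=:y$. By \eqref{adm} and induction, all $q(jy)$ with $j\in\Z$ are nonzero, and the second differences of $j\mapsto\log q(jy)$ are at least $2\log q(y)$. Thus $q(jy)\ge q(y)^{j^2}\ge\tau^{j^2}$. In particular $\tau<1$, and Poisson summation gives
\[
 \sum_{j\in\Z}q(jy)\,\ge\,\sum_{j\in\Z}\tau^{j^2}\,\ge\,\sqrt{\frac\pi{\log(1/\tau)}}\,\ge\,\sqrt{\frac{\pi\tau}{1-\tau}}.
\]
Next, \eqref{adm} implies $q(x+jy)+q(x-jy)\ge2q(x)q(jy)$, and so
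\[
 \sum_{j\in\Z}q(x+jy)\,\ge\,q(x)\sum_{j\in\Z}q(jy)\qquad(x\in\R).
\]
The cosets of $\Z y$ through $0,y_1,\ldots,y_{m-1}$ are distinct, and $1+(m-1)\tau\ge m\tau^{1-1/m}$. Summing over these cosets and squaring, we obtain
\[
 (1-\tau)\,L(q)^2\,\ge\,\pi m^2\,\tau^{3-2/m}\,\ge\,\pi m^2\Big(1-\Big(3-\frac2m\Big)(1-\tau)\Big),
\]
where the last step is Bernoulli's inequality. Now solve for $1-\tau$.
\end{proof}

For $\lambda,b>0$, a finitely supported symmetric finite measure $\rho$ on $\R$ is said to be of \emph{type} $(\lambda,b)$ if
\[
 \int(1-q)\,\dd\rho\,\ge\,\frac{\pi\lambda}{L(q)^2+b}\qquad\text{for every admissible }q.
\]
By Lemma~\ref{L2} with $m=1$, the measure $\frac\lambda2(\delta_{-1}+\delta_1)$ is of type $(\lambda,\pi)$. The counting step in the next proof is a special case of the rearrangement inequalities in \cite[Chapter~X]{HLP}.

\begin{lemma}\label{L3}
Let $\ell>1$ and $k=\lceil\ell\rceil-1$. Let $X$ take $k$ real values with probability $1/\ell$ each and one further value with the remaining probability, and let $X'$ be an independent copy. Then half the law of $X-X'$ is of type $(\sigma_\ell^2,b_\ell)$.
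\end{lemma}

\begin{proof}
Let $q$ be admissible. List the values of $X-X'$ in ${]0,\infty[}$ as $y_1,y_2,\ldots$, with $q(y_1)\ge q(y_2)\ge\ldots$. There are at least $k$ of them. Put $y_0:=0$, and define the random index $R$ by $|X-X'|=y_R$. Lemma~\ref{L2} yields
\begin{equation}\label{rank}
 1-q(X-X')\,\ge\,\frac{\pi\min(R,k)^2}{L(q)^2+b_\ell}.
\end{equation}
Fix $m\in\{0,\ldots,k-1\}$. For a finite set $T\subset\R$, let $N(T)$ count the pairs $x<x'$ in $T$ with $x'-x\in\{y_1,\ldots,y_m\}$. The $i$th smallest element of $T$ is the larger member of at most $\min(i-1,m)$ such pairs. So $N(T)\le\sum_{i=1}^{|T|}\min(i-1,m)$, with equality if $T$ consists of consecutive integers and $y_i=i$ for all $i\le m$.

Let $\alpha:=1/\ell$ and $\beta:=1-k\alpha\le\alpha$. Let $T_0$ consist of the first $k$ values of $X$, and $T_1$ of all $k+1$ values. Then
\[
 \PP(R\le m)\,=\,k\alpha^2+\beta^2+2\alpha\beta\,N(T_1)+2\alpha(\alpha-\beta)\,N(T_0)\,\le\,\PP(|U-U'|\le m),
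\]
where $U,U'$ are independent with law $\U_\ell$. Since $|U-U'|\le k$, it follows that $\EE\min(R,k)^2\ge\EE(U-U')^2=2\sigma_\ell^2$. Take expectations in \eqref{rank}.
\end{proof}

From now on bases carry weights. Let $a_1,\ldots,a_n$ span a real vector space $V$ of dimension $r\ge0$, zero vectors being allowed, and let $\lambda_1,\ldots,\lambda_n>0$. Put
\[
 g\,:=\,\sum_{S\text{ basis}}\ \prod_{j\in S}\lambda_j,
\]
so that $g=1$ if $r=0$. Choose a basis $S$ with probability $\prod_{j\in S}\lambda_j/g$. Let $w_j:=\PP(j\in S)$, let $w_{ij}:=\PP(i,j\in S)$ for $i\ne j$, and let $w_{jj}:=0$. Then $w_j>0$ exactly if $a_j\neq0$, and
\begin{equation}\label{sums}
 \sum_jw_j=r,\qquad\sum_iw_{ij}=(r-1)\,w_j .
\end{equation}
We use the following theorem: \emph{$\log g$ is a concave function of $(\lambda_1,\ldots,\lambda_n)\in{]0,\infty[}^n$.} It was proved for all matroids by Anari, Oveis Gharan and Vinzant \cite{AOV}. See also Br\"and\'en and Huh \cite{BH}, and for vector configurations the earlier work of Huh and Wang \cite{HW}.

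\begin{lemma}\label{L4}
If $r\ge1$ and all $a_i$ are nonzero, then $\sum_iw_{ij}^2/w_i\le(r-1)\,w_j^2$ for every $j$.
\end{lemma}

\begin{proof}
Let $M$ be the symmetric matrix with entries $w_{ij}/\sqrt{w_iw_j}$, and let $u:=(\sqrt{w_j})_j$. By \eqref{sums}, $|u|^2=r$ and $Mu=(r-1)u$. We have $w_j=\lambda_j\partial_jg/g$ and $w_{ij}=\lambda_i\lambda_j\partial_i\partial_jg/g$, so the concavity of $\log g$ shows that $M-uu^\top$ is negative semidefinite. On the other hand, $M+I$ is the Gram matrix of the random variables $\mathbf 1_{\{j\in S\}}/\sqrt{w_j}$. Hence the eigenvalues of $M$ on $u^\perp$ lie in $[-1,0]$. Consequently $M^2+M-(r-1)uu^\top$ is negative semidefinite. Its $j$th diagonal entry, multiplied by $w_j$, gives the claim.
\end{proof}

\begin{lemma}\label{L5}
For $b,\gamma>0$ and $x\in{]0,1]}$, and with $\Lambda:=\Lambda(b)$,
\[
 \frac x{1+bx}\,\ge\,\gamma\,\Big(1+\log\frac x\gamma-\Lambda\min(1,\Lambda b\gamma)\Big).
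\]
\end{lemma}

\begin{proof}
With $z:=x/(\gamma(1+bx))$ and $v:=\Lambda b\gamma$, the claim reads
\[
 D\,:=\,\log(1+bx)+1+\log z-z\,\le\,\Lambda\min(1,v).
\]
We always have $D\le\log(1+b)=\Lambda b/(1+b)$, which settles the case $v\ge b/(1+b)$. By convexity, $-\log(1-s)\le\Lambda s$ for $0\le s\le b/(1+b)$. Taking $s=bx/(1+bx)$ gives $\log(1+bx)\le vz$. So for $v<b/(1+b)$ we get $D\le1+\log z-(1-v)z\le-\log(1-v)\le\Lambda v$.
\end{proof}

The last lemma is the main step.

\begin{lemma}\label{L6}
For each $j$, let $\rho_j$ be of type $(\lambda_j,b)$. Let $\nu$ be the sum over $j$ of the images of $\rho_j$ under $s\mapsto sa_j$. If $r\ge1$, then, with $\Lambda:=\Lambda(b)$,
\begin{equation}\label{heat}
 p_1(0)\,\le\,\frac1{\sqrt{(2\pi)^r\,g}}\,
 \exp\bigg(\frac{\Lambda r}2\,\eta\Big(\frac{\Lambda b}{2\pi r}\sum_j\frac{w_j^2}{\lambda_j}\Big)\bigg).
\end{equation}
\end{lemma}

\begin{proof}
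Put $\kappa_j:=\Lambda b/(2\pi\lambda_j)$ and, for $t>0$,
\begin{gather*}
 F(t):=-2\log p_t(0),\qquad
 E(t):=\Lambda\sum_jw_j\,\eta\Big(\frac{\kappa_jw_j}t\Big),\\
 H(t):=\log\big((2\pi t)^rg\big)-E(t).
\end{gather*}
We show by induction on $r\ge0$ that $F(t)\ge H(t)$ for all $t>0$. Then \eqref{heat} follows by taking $t=1$ and applying Jensen's inequality to $\eta$ with the weights $w_j/r$.

For $r=0$, we have $F=H=0$. Let $r\ge1$. Zero vectors contribute neither to $F$ nor to $H$, so we discard them. For each $i$, consider the images of $a_1,\ldots,a_n$ in $V/\R a_i$, with the same $\rho_j$ and $\lambda_j$. Their bases are the sets $S\setminus\{i\}$, where $S$ is a basis containing $i$. So in the quotient, $g$ is replaced by $w_ig/\lambda_i$, the number $w_j$ by $w_{ij}/w_i$, and $F(t)$ by
\[
 F_i(t)\,:=\,-2\log\sum_{s\in\R}p_t(sa_i).
\]
The induction hypothesis therefore says that
\begin{equation}\label{hyp}
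 F_i(t)+\log\frac{2\pi\lambda_it}{w_i}\,\ge\,\log\big((2\pi t)^rg\big)
 -\Lambda\sum_j\frac{w_{ij}}{w_i}\,\eta\Big(\frac{\kappa_jw_{ij}}{w_it}\Big).
\end{equation}
Since $\eta$ is concave and nondecreasing, \eqref{sums} and Lemma~\ref{L4} give
\begin{equation}\label{jensen}
 \sum_iw_{ij}\,\eta\Big(\frac{\kappa_jw_{ij}}{w_it}\Big)\,\le\,(r-1)\,w_j\,\eta\Big(\frac{\kappa_jw_j}t\Big)
\end{equation}
for every $j$. For $r=1$, both sides of \eqref{jensen} vanish.

Fix $t>0$. By Lemma~\ref{L1}, the functions $q_i(s):=p_t(sa_i)/p_t(0)$ are admissible, and
\[
 x_i\,:=\,L(q_i)^{-2}\,=\,\exp\big(F_i(t)-F(t)\big)\,\in\,{]0,1]}.
\]
From $\frac{\dd}{\dd t}p_t(0)=\int(p_t(y)-p_t(0))\,\dd\nu(y)$ and the assumption on the $\rho_i$, we get
\[
 F'(t)\,=\,2\sum_i\int(1-q_i)\,\dd\rho_i\,\ge\,\sum_i2\pi\lambda_i\,\frac{x_i}{1+bx_i}.
\]
Applying Lemma~\ref{L5} with $\gamma=w_i/(2\pi\lambda_it)$ to the $i$th term yields
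\begin{equation}\label{ode}
 tF'(t)\,\ge\,\sum_iw_i\Big(1+F_i(t)-F(t)+\log\frac{2\pi\lambda_it}{w_i}
 -\Lambda\min\Big(1,\frac{\kappa_iw_i}t\Big)\Big).
\end{equation}
As $t\,\eta(u/t)=\int_0^t\min(1,u/s)\,\dd s$, we have
\[
 E(t)+tE'(t)\,=\,\Lambda\sum_iw_i\min\Big(1,\frac{\kappa_iw_i}t\Big).
\]
Inserting this identity, \eqref{hyp} and \eqref{jensen} into \eqref{ode}, and using $\sum w_i=r$, we arrive at
\begin{align*}
 tF'(t)+rF(t)\,&\ge\,r+r\log\big((2\pi t)^rg\big)-(r-1)E(t)-\big(E(t)+tE'(t)\big)\\
 &=\,tH'(t)+rH(t).
\end{align*}
Thus $t^r(F(t)-H(t))$ is nondecreasing. It tends to $0$ for $t\downarrow0$, because $F(t)\to0$ and $E$ is bounded. Hence $F\ge H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
First let each $\xi_j$ take finitely many values. Identify the group generated by $x$ and all these values with some $\Z^d$, and let $\varphi_j$ be the characteristic function of $\xi_j$ on the dual torus. Fourier inversion, the inequality $s\le\ee^{s-1}$, and \eqref{inversion} give
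\begin{equation}\label{poisson}
 \PP\Big(\sum_j\xi_j=x\Big)\,\le\,\int\prod_j|\varphi_j|\,\dd\theta
 \,\le\,\int\exp\Big(\frac12\sum_j\big(|\varphi_j|^2-1\big)\Big)\,\dd\theta\,=\,p_1(0).
\end{equation}
Apply Lemma~\ref{L6} to the list of support points $a_j$ of $\nu$, with $\lambda_j:=\nu(\{a_j\})$, $\rho_j:=\frac{\lambda_j}2(\delta_{-1}+\delta_1)$, and $b:=\pi$. The measure built there is $\nu$ itself, since $\nu$ is symmetric. We have $g=B(\nu)$, $\sum w_j^2/\lambda_j=\Delta(\nu)$, and $\Lambda(\pi)<2$. So \eqref{heat} implies \eqref{general}.

In general, let $P_j$ be the law of $\xi_j$. Let $P_{j,m}$ be the empirical law of a sample of size $m$ from $P_j$, all observations being independent. For a bounded Borel function $f$ and any indices $j_1,\ldots,j_s$, repetitions allowed,
\[
 \int f\,\dd(P_{j_1,m}\otimes\cdots\otimes P_{j_s,m})\,\longrightarrow\,
 \int f\,\dd(P_{j_1}\otimes\cdots\otimes P_{j_s})\qquad(m\to\infty)
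\]
in mean square. Indeed, when the left-hand side or its square is written out as an average, only a proportion $O(1/m)$ of the terms use an observation twice. For fixed $x$, each of $\PP(\sum\xi_j=x)$, $B(\nu)$ and $B(\nu)^2\Delta(\nu)$ is a finite linear combination of such integrals. Their empirical versions therefore converge almost surely along a subsequence. Since $B(\nu)>0$ and $\eta$ is continuous, the bound already proved passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
To prove \eqref{upper}, fix $x$ and the $X_j$. The function
\[
 f(s)\,:=\,\PP(sa_1+X_2a_2+\ldots+X_na_n=x)
\]
satisfies $\sum_{s\in\R}f(s)\le1$. So there are distinct $s_0,\ldots,s_k$ with $f(s_0)\ge\ldots\ge f(s_k)\ge f(s)$ for all other $s$, and
\[
 \EE f(X_1)\,\le\,f(s_k)+\frac1\ell\sum_{i<k}\big(f(s_i)-f(s_k)\big)
 \,=\,\frac1\ell\sum_{i<k}f(s_i)+\Big(1-\frac k\ell\Big)f(s_k).
\]
Thus $X_1$ may be replaced by a variable as in Lemma~\ref{L3} without lowering $\PP(\sum X_ja_j=x)$. We do the same for $X_2,\ldots,X_n$ in turn. Now \eqref{poisson} applies to $\xi_j:=X_ja_j$. By Lemma~\ref{L3}, we can use Lemma~\ref{L6} with $\rho_j$ equal to half the law of $X_j-X_j'$, with $\lambda_j=\sigma_\ell^2$, and with $b=b_\ell$. Here $g=\sigma_\ell^{2r}B$, and the random basis is uniform. With $\kappa:=\Lambda(b_\ell)b_\ell/(2\pi\sigma_\ell^2)$, we obtain
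\[
 Q_\ell(a)\,\le\,G_\ell(a)\,\exp\Big(\frac{\Lambda(b_\ell)\,r}2\,\eta\Big(\frac{\kappa\Delta}r\Big)\Big).
\]
We have $\kappa\ge1$, since $\Lambda(b_\ell)\ge1$, $b_\ell\ge\pi k^2$, and $\sigma_\ell^2\le k^2/4$. So concavity gives $\eta(\kappa\Delta/r)\le\kappa\,\eta(\Delta/r)$. As $\Delta\le r$ and $K_\ell=\Lambda(b_\ell)\kappa/2$, this proves \eqref{upper}.

To prove \eqref{lower}, let every $X_j$ have the law $\U_\ell$. Put $\sigma:=\sigma_\ell$, $\mu:=(\ell-1)/2$, and $x:=\mu\sum a_j$. Then $x\in\Z^r$, since the multiplicities are even. The characteristic function $\psi$ of $X_1-\mu$ is real, and $\psi(\theta)\ge1-\sigma^2\theta^2/2$. Fix a basis $S$. By unimodularity,
\[
 C\,:=\,\{t\in\R^r:\,-\pi<a_j\cdot t\le\pi\text{ for }j\in S\}
\]
is a fundamental domain for $2\pi\Z^r$. Using the even multiplicities again, we get
\[
 \PP\Big(\sum_jX_ja_j=x\Big)\,=\,\int_C\prod_j|\psi(a_j\cdot t)|\,\frac{\dd t}{(2\pi)^r}
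 \,\ge\,\int_{\R^r}\prod_j\Big(1-\frac{\sigma^2(a_j\cdot t)^2}2\Big)_+\frac{\dd t}{(2\pi)^r}.
\]
Here the last integrand vanishes outside $C$, because $\sigma^2\ge1/4>2/\pi^2$.

Let $A:=\sum_ja_ja_j^\top$. The Cauchy--Binet formula gives $\det A=B$ and
\[
 a_j^\top A^{-1}a_j\,=\,1-\frac{\det(A-a_ja_j^\top)}{\det A}\,=\,w_j .
\]
So the last integral equals $G_\ell(a)\,\EE\prod_jh(Z_j)$, where $h(z):=\ee^{z^2/2}(1-z^2/2)_+$ and $(Z_1,\ldots,Z_n)$ is a centred Gaussian vector with $\EE Z_j^2=w_j$. \v Sid\'ak's inequality \cite{Si} states that every centred Gaussian vector satisfies
\[
 \PP(|Z_j|\le s_j\text{ for all }j)\,\ge\,\prod_j\PP(|Z_j|\le s_j)\qquad(s_1,\ldots,s_n\ge0).
\]
The function $h$ is nonnegative, even, and nonincreasing in $|z|$, so it is a mixture of indicators of symmetric intervals. Also $h(z)\ge1-z^4/4$. Finally $w_j\le1/2$, since a basis contains at most one of two equal vectors. Therefore
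\[
 \EE\prod_jh(Z_j)\,\ge\,\prod_j\EE h(Z_j)\,\ge\,\prod_j\Big(1-\frac34w_j^2\Big)\,\ge\,\prod_j\ee^{-w_j^2}\,=\,\ee^{-\Delta}.\qedhere
\]
\end{proof}

\end{document}
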